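\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\YYY}{\mathcal{Y}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\fcd}{\mathrm{fcd}}
\newcommand{\bhm}{\mathrm{bhm}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\pred}{\mathrm{pred}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Derivative-Free Bound-Constrained
Optimization with Surrogate Models}
\author{Claude}
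\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Curtis,
Dezfulian, and W\"achter for a derivative-free trust-region method that
minimizes a composite function over a box using approximate values at
interpolation points. The theorem says that a stationarity measure tends to zero
along the whole sequence of iterates. We show by a one-step induction that this
measure never exceeds a fixed multiple of the trust region radius, and by one
telescoping sum that the radii are square summable. The proof uses no
subsequences and no argument by contradiction. Under the same assumptions, it
gives the stronger conclusion that the stationarity measures are square summable.
\end{abstract}

\noindent\textbf{Keywords:} derivative-free optimization, trust-region methods,
global convergence

\noindent\textbf{AMS classification:} 65K05, 90C30, 90C56

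\section{Introduction}\label{sec.intro}

We revisit the analysis of the model-based derivative-free optimization (DFO)
algorithm of Curtis, Dezfulian, and W\"achter \cite{CDW}. The algorithm minimizes
a known smooth function of several black-box functions subject to bounds. It
builds an interpolation model for each black-box function, and it saves
evaluations by taking the interpolated values from a cheap surrogate. The main
theoretical result about it, \cite[Theorem~2.8]{CDW}, is that a first-order
stationarity measure $\pi_k^f$ converges to zero.

The proof in \cite{CDW} takes ten lemmas. Three concern the models and show that
they are fully linear. The other seven lead to $\liminf_k \pi_k^f = 0$, by way of
a lower bound on the trust region radius $\Delta_k$ and a separate treatment of
runs with finitely many successful steps. The limit inferior is then turned into
a limit by a contradiction argument with two interlaced subsequences.

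\subsection{Contributions}

We replace this argument with two statements that hold for every run:
\begin{equation}\label{eq.two}
  \pi_k^f \leq K \Delta_k \ \ \text{for all } k \in \NN
  \qquad \text{and} \qquad
  \sum_{k=0}^\infty \Delta_k^2 < \infty,
\end{equation}
where $K$ is a constant. The theorem follows at once. The first statement is
proved by induction. The radius shrinks only when $\pi_k^f$ is already of order
$\Delta_k$. In any other iteration, $\pi_k^f$ grows by at most a fixed multiple
of $\Delta_k$, and for large $K$ the enlargement of the radius absorbs this
growth. The second statement comes from summing one inequality.

The analysis of the models also becomes shorter. We estimate their error only at
the current iterate, so full linearity need not be established for either the
element models or their composition. Altogether we need three short lemmas, which
we prove from Taylor's theorem and the chain rule. The works cited below are
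cited for credit, and none of their results is used in the proof.

\subsection{Notation}

We write $\NN := \{0,1,\dots\}$ and $[n] := \{1,\dots,n\}$. The norm on $\RR^n$
that defines the trust region is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and
$B(x,\Delta)$ is the closed $\|\cdot\|$-ball with center $x$ and radius $\Delta$.
For a vector-valued function $F$, the matrix $\nabla F$ is the transposed
Jacobian. For scalars, vectors, or matrices $a_k$, we write $a_k = O(b_k)$ if the
norm of $a_k$ is at most a constant times $b_k$ for \emph{all} $k$ under
consideration, with a constant that does not depend on $k$. Since all dimensions
are fixed, the choice of norm in this definition is irrelevant.

\subsection{Problem Formulation}

The problem is
\begin{equation*}
  \min_{x \in \Omega}\ f(x) := h(F(x)),
\end{equation*}
where $h : \RR^p \to \RR$ is known and $F : \RR^n \to \RR^p$ has black-box
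components $F_1,\dots,F_p$. In \cite{CDW}, $\Omega$ is a possibly unbounded box.
We use only that it is closed and convex. For $x \in \Omega$ and $u \in \RR^n$, let
\begin{equation}\label{eq.pi}
  \pi(x,u) := \max\{-u^Td : x + d \in \Omega,\ \|d\| \leq 1\}.
\end{equation}
Since $d = 0$ is feasible in \eqref{eq.pi}, one has
$0 \leq \pi(x,u) \leq \|u\|_*$. The stationarity measure of \cite{CDW} at an
iterate $x_k$ is $\pi_k^f := \pi(x_k,\nabla f(x_k))$.

\subsection{Literature Review}

The standard route to a full limit for a trust-region method is to prove a limit
inferior and then apply a subsequence argument that goes back to Thomas
\cite{Thomas}; see \cite[Theorem~6.4.6]{CGT}. This route is taken for DFO in
\cite[Chapter~10]{CSV}, for DFO with convex constraints in \cite{Conejo,HR}, and
in the recent unified treatment of radius updates in \cite{RB}. The lower bounds
on the radius in \cite{CDW,HR,RB} involve the \emph{smallest} stationarity measure
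seen so far, which is why they yield only a limit inferior. The bound in
\eqref{eq.two} involves the \emph{current} one. Some methods, such as that in
\cite{CLR}, tie the radius to the current gradient norm by design. Here the
algorithm is left unchanged.

The closest work, and the shortest earlier argument that we know, is due to
Demirci, Sabug, Fasel, and Kerrigan \cite[Theorem~2]{DSFK}. It concerns a
different method, with no constraints and no cap on the radius. They prove that
the radii vanish and that the gradients vanish along the iterations that reduce
the radius. For an arbitrary $k$, they then show that a next such iteration
exists, bound the distance traveled until then by a geometric series, and
transfer the limit by uniform continuity of the gradient. Our induction rests on
the same mechanism, namely, geometric growth of the radius over successful steps.
Expressing it as an invariant removes the subsequence, the look-ahead index, and
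the geometric series, and it accommodates the cap on the radius in the same line.

The remaining ingredients are known in substance. Square summability of the radii
appears in \cite{GRVZ,DSFK}, and our telescoping sum is a form of the potential
$f(x_k) + \nu\Delta_k^2$ used in \cite{LB,CMS,DSFK}. Lemma~\ref{lem.model} adapts
the usual error estimate for linear interpolation \cite{CSV}. That gradient
accuracy at the center of the trust region suffices is noted in
\cite[Lemma~2.11]{CS}. Lemma~\ref{lem.pi} combines the perturbation bounds in
\cite[Lemma~2.2]{HR} and \cite[Theorem~3.4]{CGT12}, and Lemma~\ref{lem.steps} is a
version of two standard trust-region estimates; cf.\
\cite[Lemmas~2.4 and~2.5]{CS}. Our contribution is the induction, together with
the reduction of the whole proof to these few steps.

\subsection{Organization}

Section~\ref{sec.framework} recalls the assumptions and the algorithm and states
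the theorem. Section~\ref{sec.proof} contains the proof, and
Section~\ref{sec.conclusion} concludes.

\section{The Algorithmic Framework}\label{sec.framework}

In iteration $k \in \NN$, the algorithm has an iterate $x_k \in \Omega$, a radius
$\Delta_k \in (0,\Delta_{\max}]$, and a model $q_k = (q_{k,1},\dots,q_{k,p})$ of
$F$. Let
\begin{equation*}
  \TTT_k := B(x_k,\Delta_k) \cap \Omega
  \quad \text{and} \quad
  \LLL := \big(\{x : f(x) \leq f(x_0)\} + B(0,\Delta_{\max})\big) \cap \Omega.
\end{equation*}
The following restates Assumptions~2.1, 2.2, and~2.7 of \cite{CDW}. As there, the
conditions on $h$ at the values of the models augment those at the values of $F$,
so one set $\YYY$ serves for both.

\begin{assumption}\label{ass.main}
There are open convex sets $\XXX \supseteq \LLL$ and $\YYY \subseteq \RR^p$, with
$\YYY$ containing $F(\LLL)$ and every $q_k(\LLL)$, such that:
\begin{enumerate}
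  \item[(a)] on $\XXX$, each $F_i$ is $C^1$, each $q_{k,i}$ is $C^2$, and their
  gradients are bounded and Lipschitz continuous, with constants independent of $k$;
  \item[(b)] on $\YYY$, $h$ is $C^2$ and its gradient is bounded and Lipschitz
  continuous;
  \item[(c)] $f_{\inf} := \inf_{x \in \LLL} f(x) > -\infty$.
\end{enumerate}
\end{assumption}

By (a) and convexity of $\XXX$, the map $F$ is Lipschitz continuous on $\XXX$.
Thus, on $\LLL$, the gradient $\nabla f = \nabla F\,(\nabla h \circ F)$ is a
product of bounded Lipschitz functions. Hence, there are positive constants $G$
and $L$ with
\begin{equation}\label{eq.GL}
  \|\nabla f(x)\|_* \leq G
  \quad \text{and} \quad
  \|\nabla f(x) - \nabla f(y)\|_* \leq L\|x - y\|
  \quad \text{for all } x,y \in \LLL.
\end{equation}

\subsection{Interpolation Models}

Each $q_{k,i}$ interpolates surrogate values of $F_i$ at $x_k$ and at $n$ further
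points $x_k + d_{k,j} \in \TTT_k$, $j \in [n]$. The points are well poised, and the
error in the surrogate values is at most a fixed multiple of $\Delta_k^2$. That
is, with $D_k := [\,d_{k,1}\ \cdots\ d_{k,n}\,]$ and fixed constants $\Lambda$ and
$\bar\kappa_{\app}$,
\begin{align}
  \|D_k^{-1}\|_2 &\leq \Lambda/\Delta_k \quad \text{and} \label{eq.poised}\\
  |q_{k,i}(x_k + d) - F_i(x_k + d)| &\leq \bar\kappa_{\app}\Delta_k^2
  \quad \text{for all } i \in [p] \text{ and } d \in \{0,d_{k,1},\dots,d_{k,n}\}.
  \label{eq.interp}
\end{align}
Additional interpolation points are allowed and play no role in the proof. The
model of $f$ is the second-order Taylor polynomial of $h \circ q_k$ at $x_k$,
namely,
\begin{equation}\label{eq.model}
  m_k(x_k + s) := h(q_k(x_k)) + g_k^Ts + \tfrac12 s^TH_ks,
\end{equation}
where, with $q_k$ and its derivatives evaluated at $x_k$,
\begin{equation}\label{eq.gH}
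  g_k := \nabla q_k \nabla h(q_k)
  \quad \text{and} \quad
  H_k := \sum_{i=1}^p \partial_i h(q_k)\nabla^2 q_{k,i}
        + \nabla q_k \nabla^2 h(q_k)\nabla q_k^T.
\end{equation}
The stationarity measure of the model is $\pi_k^m := \pi(x_k,g_k)$.

\subsection{Algorithm Description}

The method is Algorithm~\ref{alg.dfo}. For a trial step $s_k$, the actual and
predicted reductions are
\begin{equation*}
  \ared_k := f(x_k) - f(x_k + s_k)
  \quad \text{and} \quad
  \pred_k := m_k(x_k) - m_k(x_k + s_k).
\end{equation*}
The step must satisfy $x_k + s_k \in \TTT_k$ and the Cauchy decrease condition
\begin{equation}\label{eq.cauchy}
  \pred_k \geq \kappa_{\fcd}\,\pi_k^m
  \min\left\{\frac{\pi_k^m}{\kappa_{\bhm} + 1},\ \Delta_k,\ 1\right\}.
\end{equation}
In \cite{CDW}, $\kappa_{\bhm}$ is a bound on the model Hessians. For our proof it
may be any positive constant.

\begin{algorithm}[ht]
\caption{: The DFO framework of \cite{CDW}}\label{alg.dfo}
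\begin{algorithmic}[1]
\Require $x_0 \in \Omega$; $0 < \Delta_0 \leq \Delta_{\max}$;
$0 < \gamma_{\dec} < 1 < \gamma_{\inc}$; $\eta \in (0,1)$; $\mu > 0$;
$\epsilon_c > 0$; $\kappa_{\fcd} \in (0,1]$.
\For{$k = 0,1,\dots$}
  \State Build $q_k$ satisfying \eqref{eq.poised} and \eqref{eq.interp}, and
  define $m_k$ by \eqref{eq.model}.
  \If{$\pi_k^m \leq \epsilon_c$ and $\Delta_k > \mu\pi_k^m$}\label{st.crit}
    \State \underline{Criticality step}: $x_{k+1} \gets x_k$ and
    $\Delta_{k+1} \gets \gamma_{\dec}\Delta_k$.
  \Else
    \State Compute $s_k$ satisfying $x_k + s_k \in \TTT_k$ and \eqref{eq.cauchy}.
    \If{$\ared_k/\pred_k \geq \eta$}
      \State \underline{Successful step}: $x_{k+1} \gets x_k + s_k$ and
      $\Delta_{k+1} \gets \min\{\gamma_{\inc}\Delta_k,\Delta_{\max}\}$.
    \Else
      \State \underline{Unsuccessful step}: $x_{k+1} \gets x_k$ and
      $\Delta_{k+1} \gets \gamma_{\dec}\Delta_k$.
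    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If the test in line~\ref{st.crit} fails, then $\pi_k^m > 0$, so $\pred_k > 0$ by
\eqref{eq.cauchy}. Therefore, $\{f(x_k)\}$ is nonincreasing, and the convex set
$\TTT_k$ lies in $\LLL$ for all $k \in \NN$.

\begin{remark}\label{rem.eta}
The parameter list in \cite{CDW} reads $\eta \in (0,\infty)$, but the proof there
uses $\eta < 1$, and the theorem is false otherwise. To see this, take
$n = p = 1$, $\Omega = [0,2]$, $F(x) = x^2$, $h(y) = y$, and
$x_0 = \Delta_0 = \Delta_{\max} = 1$. Let $q_k$ be the affine interpolant of $F$
at $1$ and $1 + \Delta_k$, and let $s_k = -\Delta_k$, which minimizes the model
over the trust region. Then $\ared_k/\pred_k = (2 - \Delta_k)/(2 + \Delta_k) < 1$.
For $\eta \geq 1$, no step is accepted and $\pi_k^f = 2$ for all $k$.
\end{remark}

\subsection{Convergence Result}

The last assertion of the following theorem is \cite[Theorem~2.8]{CDW}.

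\begin{theorem}\label{th.main}
Under Assumption~\ref{ass.main}, every run of Algorithm~\ref{alg.dfo} satisfies
\eqref{eq.two} for some constant $K$. Consequently,
$\sum_{k=0}^\infty (\pi_k^f)^2 < \infty$ and
$\displaystyle\lim_{k \to \infty}\pi_k^f = 0$.
\end{theorem}

\section{Proof of Theorem~\ref{th.main}}\label{sec.proof}

Assumption~\ref{ass.main} is in force throughout this section. We begin with the
only two facts that we need about the accuracy of the models.

\begin{lemma}\label{lem.model}
One has $g_k - \nabla f(x_k) = O(\Delta_k)$ and, whenever a step is computed,
$\pred_k - \ared_k = O(\Delta_k^2)$.
\end{lemma}

\begin{proof}
Fix $i \in [p]$ and let $e_k := q_{k,i} - F_i$. Its gradient is Lipschitz
continuous on $\XXX$, uniformly in $k$. By Taylor's theorem and \eqref{eq.interp},
\begin{equation*}
  d_{k,j}^T\nabla e_k(x_k) = e_k(x_k + d_{k,j}) - e_k(x_k) + O(\Delta_k^2)
  = O(\Delta_k^2) \quad \text{for all } j \in [n].
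\end{equation*}
That is, $D_k^T\nabla e_k(x_k) = O(\Delta_k^2)$, so \eqref{eq.poised} gives
$\nabla e_k(x_k) = O(\Delta_k)$. Thus, at $x_k$, one has
$\nabla q_k - \nabla F = O(\Delta_k)$ and $q_k - F = O(\Delta_k^2)$. Since
$\nabla h$ is bounded and Lipschitz continuous, $\nabla F$ is bounded, and
$\Delta_k \leq \Delta_{\max}$, it follows that
\begin{equation*}
  g_k - \nabla f(x_k) = (\nabla q_k - \nabla F)\nabla h(q_k)
  + \nabla F\,\big(\nabla h(q_k) - \nabla h(F)\big) = O(\Delta_k).
\end{equation*}
Next, $H_k = O(1)$, because every factor in \eqref{eq.gH} is either a bounded
first derivative or the derivative of a Lipschitz gradient. Hence,
\eqref{eq.model} and Taylor's theorem with \eqref{eq.GL} on $\TTT_k$ yield
\begin{equation*}
  \pred_k - \ared_k = (\nabla f(x_k) - g_k)^Ts_k + O(\|s_k\|^2) = O(\Delta_k^2).
  \qedhere
\end{equation*}
\end{proof}

The second lemma bounds the change in $\pi$ when both of its arguments move. It
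serves to compare $\pi_k^f$ with $\pi_k^m$ as well as with $\pi_{k+1}^f$.

\begin{lemma}\label{lem.pi}
For all $x,y \in \Omega$ and $u,v \in \RR^n$,
\begin{equation*}
  \pi(y,v) \leq \pi(x,u) + \|u - v\|_* + 2\|u\|_*\|y - x\|.
\end{equation*}
\end{lemma}

\begin{proof}
Let $d$ attain the maximum that defines $\pi(y,v)$, and set $t := \|y - x\|$.
Since $\Omega$ is convex and contains $x$ and $y + d$, the vector
$(y + d - x)/(1 + t)$ is feasible in \eqref{eq.pi}. Therefore,
\begin{align*}
  \pi(y,v) &= -u^T(y + d - x) + u^T(y - x) + (u - v)^Td \\
  &\leq (1 + t)\,\pi(x,u) + t\|u\|_* + \|u - v\|_*.
\end{align*}
The claim follows from $t\,\pi(x,u) \leq t\|u\|_*$.
\end{proof}

The third lemma draws one conclusion from each kind of iteration.

\begin{lemma}\label{lem.steps}
There is a constant $C > 0$ such that, for all $k \in \NN$:
\begin{enumerate}
  \item[(a)] if iteration $k$ is successful, then
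  $\Delta_k^2 \leq C\,(f(x_k) - f(x_{k+1}))$;
  \item[(b)] otherwise, $\pi_k^f \leq C\Delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever a step is computed, the test in line~\ref{st.crit} has failed, so
$\pi_k^m \geq a\Delta_k$ with $a := \min\{\epsilon_c/\Delta_{\max},1/\mu\}$. Each
entry of the minimum in \eqref{eq.cauchy} is then at least a fixed multiple of
$\Delta_k$, which gives
\begin{equation*}
  \pred_k \geq c\,\pi_k^m\Delta_k,
  \quad \text{where} \quad
  c := \kappa_{\fcd}\min\left\{\frac{a}{\kappa_{\bhm} + 1},\ 1,\
  \frac{1}{\Delta_{\max}}\right\}.
\end{equation*}
For a successful step, $\ared_k \geq \eta\,\pred_k \geq \eta ca\Delta_k^2$, which
proves (a). For an unsuccessful step, Lemma~\ref{lem.model} gives
\begin{equation*}
  (1 - \eta)\,c\,\pi_k^m\Delta_k \leq (1 - \eta)\,\pred_k
  < \pred_k - \ared_k = O(\Delta_k^2),
\end{equation*}
so $\pi_k^m = O(\Delta_k)$. For a criticality step, $\pi_k^m < \Delta_k/\mu$. In
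both cases, Lemma~\ref{lem.pi} with $x = y = x_k$ and Lemma~\ref{lem.model} yield
$\pi_k^f \leq \pi_k^m + \|g_k - \nabla f(x_k)\|_* = O(\Delta_k)$, which proves (b).
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{th.main}]
Let $M := L + 2G$. By \eqref{eq.GL}, Lemma~\ref{lem.pi}, and
$\|x_{k+1} - x_k\| \leq \Delta_k$,
\begin{equation}\label{eq.drift}
  \pi_k^f \leq G
  \quad \text{and} \quad
  \pi_{k+1}^f \leq \pi_k^f + M\Delta_k
  \quad \text{for all } k \in \NN.
\end{equation}
We show by induction that $\pi_k^f \leq K\Delta_k$, where
\begin{equation*}
  K := \max\left\{\frac{G}{\Delta_0},\ \frac{C}{\gamma_{\dec}},\
  \frac{M}{\gamma_{\inc} - 1}\right\}.
\end{equation*}
For $k = 0$, one has $\pi_0^f \leq G \leq K\Delta_0$. Suppose that the bound holds
for $k$. If iteration $k$ is successful, then \eqref{eq.drift} and
$G \leq K\Delta_0 \leq K\Delta_{\max}$ give
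\begin{equation*}
  \pi_{k+1}^f \leq \min\{(K + M)\Delta_k,\ G\}
  \leq K\min\{\gamma_{\inc}\Delta_k,\ \Delta_{\max}\} = K\Delta_{k+1}.
\end{equation*}
Otherwise, $x_{k+1} = x_k$, and Lemma~\ref{lem.steps}(b) gives
\begin{equation*}
  \pi_{k+1}^f = \pi_k^f \leq C\Delta_k \leq K\gamma_{\dec}\Delta_k = K\Delta_{k+1}.
\end{equation*}
This completes the induction.

To bound the radii, observe that for all $k \in \NN$,
\begin{equation*}
  \Delta_{k+1}^2 \leq \gamma_{\dec}^2\Delta_k^2
  + \gamma_{\inc}^2C\,(f(x_k) - f(x_{k+1})).
\end{equation*}
Indeed, both terms on the right are nonnegative. The second bounds
$\Delta_{k+1}^2$ in a successful iteration, by Lemma~\ref{lem.steps}(a), and the
first equals $\Delta_{k+1}^2$ in any other. Summing over $k = 0,\dots,N$ and
rearranging, we obtain
\begin{equation*}
  (1 - \gamma_{\dec}^2)\sum_{k=0}^N\Delta_k^2
  \leq \Delta_0^2 + \gamma_{\inc}^2C\,(f(x_0) - f_{\inf})
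  \quad \text{for all } N \in \NN.
\end{equation*}
Hence, $\sum_k(\pi_k^f)^2 \leq K^2\sum_k\Delta_k^2 < \infty$, and in particular
$\pi_k^f \to 0$.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We derived the convergence theorem of \cite{CDW}, under its own assumptions, from
an induction and a telescoping sum. Square summability also shows that, for any
$\epsilon > 0$, at most $\epsilon^{-2}\sum_k(\pi_k^f)^2$ iterations in the entire
run have $\pi_k^f \geq \epsilon$. This counts every such iteration, including those
after the tolerance is first met.

The induction relies on $\gamma_{\inc} > 1$, which \cite{CDW} requires. The
classical subsequence argument also covers variants that keep the radius fixed
after a successful step, and we make no claim about those. On the other hand, the
proof applies to any closed convex $\Omega$, provided that interpolation points
satisfying \eqref{eq.poised} are available.

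\end{document}
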